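# Optimal Feature Selection by Nearest Neighbor Estimates of Conditional Shannon Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a response with finitely many values depend on a vector of continuous factors. We prove that the $k$-nearest neighbor estimate of conditional entropy due to Bulinski and Kozhevin is a code length. After a term of order $(\log k)/k$ is added, it satisfies the Kraft inequality in every dimension and for every metric. The least admissible term is found up to $o(1/k)$. From this we obtain rules that identify a fixed number of relevant factors among exponentially many candidates with asymptotically as few observations as are needed when the whole model is known. The factors may have any exchangeable dependence, and no smoothness is assumed. The two standard competitors, based on the Kozachenko–Leonenko and the Kraskov–Stögbauer–Grassberger statistics, need at least $5/3$ times as many observations already for logistic regression with a weak signal. Finally, with a data-driven $k$, the estimate has optimal large deviation exponents in both tails for every mixed-pair law.

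## 1. Introduction

Entropy and mutual information are standard means of measuring dependence when no parametric model can be trusted. Nearest neighbor methods [17], [19] are among the most popular ways to estimate them. Much is known about the accuracy of a single estimate. See [8] for asymptotic efficiency, [16] for minimax rates, and [7], [13], [24], [26] for data with discrete and continuous components. Feature selection asks for something else. There one compares a huge number of estimates, one for each set of factors, and the most extreme error among them decides the outcome.

Bulinski and Kozhevin [9] estimate conditional entropy by counting the nearest neighbors of an observation that share its label. They proved asymptotic unbiasedness and $L^2$-consistency under regularity conditions. Their motivation was feature selection in medicine and biology. They also remarked, without a theorem, that their estimate is preferable to a difference of two entropy estimates. The purpose of this paper is to show that their estimate is optimal for feature selection and that the difference estimate is not.

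Throughout, $Y$ takes values in a set $M$ of cardinality $m=\sharp M$, $2\le m<\infty$, and logarithms are natural. For a random element $X$ put $f(y|x):=\mathsf P(Y=y|X=x)$ and
$$H(Y|X):=-\mathsf E\log f(Y|X),\qquad I(X,Y):=H(Y)-H(Y|X).$$
We write $H(Q)$ for the value of $H(Y|X)$ when $(X,Y)$ has law $Q$, and $D(Q\|P)$ for the Kullback–Leibler divergence. The mixed-pair model $\mathcal P$ consists of all laws on $\mathbb R^d\times M$ under which $X=(X^1,\dots,X^d)$ has a density. Logistic regression with continuous factors is the basic example. For $S\subset\{1,\dots,d\}$ set $X^S:=(X^j)_{j\in S}$.

Suppose that $Y$ depends on $r$ of the $d$ factors. Selection based on the estimate of [9] was shown in [18] to be consistent for fixed $d$ and known $r$. For growing $d$, nonparametric procedures succeed with a sample of order $\log d$ under regularity assumptions [3], [11]. The exact constant in front of $\log d$ comes from information theory [21], [1], [27], where the statistician is given the observation model. For factors with finitely many values, empirical mutual information can replace this knowledge [14], [22]. We know of no earlier rule that attains the exact constant for continuous factors with an unknown response function and unknown dependence.

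Section 2 states four theorems and two corollaries. Section 3 collects the lemmas, whose proofs are in the Appendix. Sections 4–7 contain the proofs of the main results. The key lemma combines two known ideas: the random ordering used in proofs of Brégman's theorem [2], [25], and the Krichevsky–Trofimov predictor [20]. For histograms, Kraft inequalities and optimal exponents of tests are classical [30], [28], [5]. The difficulty here is that neighborhoods overlap, so each label is predicted from labels which it in turn helps to predict. Concentration bounds for nearest neighbor statistics usually handle this overlap at the cost of a constant exponential in the dimension (see, e.g., [10]).

## 2. Main results

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, and let $1\le k<n$.

**Definition.** A *$k$-neighborhood system* is a family of sets $N_i\subset\{1,\dots,n\}\setminus\{i\}$ with $\sharp N_i=k$, $i=1,\dots,n$. For $\mathbf y=(y_1,\dots,y_n)\in M^n$ put
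$$\xi_i(\mathbf y):=\sharp\{j\in N_i:y_j=y_i\},\qquad \widehat H_{n,k}(\mathbf y):=\frac1n\sum_{i=1}^n\log\frac{k}{\xi_i(\mathbf y)+1}.$$

Unless stated otherwise, $N_i$ indexes the $k$ Euclidean nearest neighbors of $X_i$, with ties broken by index. We omit the argument when $\mathbf y=(Y_1,\dots,Y_n)$. Then $\widehat H_{n,k}$ is the estimate of [9]. Set
$$b_k:=\frac{(m-1)\log(k+1)+m+2}{2k}.$$

**Theorem 1.** *For all $n>k\ge1$ and every $k$-neighborhood system,*
$$\sum_{\mathbf y\in M^n}\exp\{-n(\widehat H_{n,k}(\mathbf y)+b_k)\}\le1.\tag{1}$$
*Let $b_k^*$ be the least number that can replace $b_k$ in (1) for all $n$ and all systems. For fixed $m$ and $k\to\infty$,*
$$k\,b_k^*=\frac{m-1}2\log\frac k2+1+\log\frac{\sqrt\pi}{\Gamma(m/2)}+o(1).\tag{2}$$

The value (2) is already reached by disjoint cells of $k+1$ points. Thus overlap costs nothing, even in the constant term.

Inequality (1) also tells us how to choose $k$. The estimate
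$$\widetilde H_n(\mathbf y):=\min_{1\le k<n}\big(\widehat H_{n,k}(\mathbf y)+b_k\big)+\frac{\log n}n$$
has no tuning parameter, is positive, and satisfies
$$\sum_{\mathbf y\in M^n}e^{-n\widetilde H_n(\mathbf y)}\le1.\tag{3}$$

**Corollary 1.** *Let $X$ take values in any measurable space, and let the $k$-neighborhood system be any measurable function of $X_1,\dots,X_n$. For each $t>0$, with probability at least $1-2e^{-t}$,*
$$H(Y|X)\le\widehat H_{n,k}+b_k+\frac tn+\log(em)\sqrt{\frac{2t}n}.$$
*If $X$ and $Y$ are independent and $\widehat H(Y)$ is the entropy of the empirical law of the labels, then*
$$\mathsf P\big(\widehat H(Y)-\widehat H_{n,k}\ge b_k+t/n\big)\le e^{-t}.$$

We turn to feature selection. Let $X^1,X^2,\dots$ be an exchangeable sequence of real factors with $\mathsf P(X^1=X^2)=0$. By de Finetti's theorem there is a random continuous distribution function $F$ given which the factors are i.i.d. with law $F$. This covers i.i.d. factors, positively equicorrelated Gaussian factors, and mixtures of such designs over hidden subpopulations. Let $s_1,\dots,s_r\le d$ be distinct indices, $r\ge1$, put $S^*:=\{s_1,\dots,s_r\}$, and assume that
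$$\mathsf P(Y=y\mid F,X^1,X^2,\dots)=g(y\mid X^{s_1},\dots,X^{s_r},F).\tag{4}$$
The function $g$ is only required to be measurable. Its dependence on $F$ allows for confounding.

We observe $n$ independent copies of $(X^1,\dots,X^d,Y)$. The corresponding $F_1,\dots,F_n$ are hidden. As $n\to\infty$, the number $r$, the function $g$ and the law of $F$ stay fixed, while $d=d_n\to\infty$ and the positions $s_j$ may vary. Define
$$H_U:=H(Y|X^U,F),\qquad C:=\min_{U\subsetneq S^*}\frac{H_U-H_{S^*}}{r-\sharp U}.\tag{5}$$
The number $C$ does not depend on the positions. It is positive exactly when no factor in $S^*$ is redundant.

The selection rule is as follows. Draw a uniformly random set $A\subset\{1,\dots,d\}$ of size $\lfloor\sqrt d\rfloor$, independently of the data. Let $\widehat F_i$ be the empirical distribution function of $(X_i^j)_{j\in A}$, and let $t_1,t_2,\dots$ enumerate the rationals. Denote by $\widetilde H_n(S,l)$ the estimate $\widetilde H_n$ computed from the vectors
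$$\big(X_i^S,\widehat F_i(t_1),\dots,\widehat F_i(t_l)\big),\qquad i=1,\dots,n,$$
and put $L_n(S):=\min_{1\le l\le n}\widetilde H_n(S,l)$. For $\varepsilon>0$, let $\widehat S_\varepsilon$ minimize
$$L_n(S)+\Big(\frac{\log d}n+\varepsilon\Big)\sharp S\tag{6}$$
over all subsets of $\{1,\dots,d\}$. This rule uses neither $r$, nor $g$, nor the law of $F$.

**Theorem 2.** *In model (4) the following statements hold.*

*(i) If $\limsup(\log d)/n<C-\varepsilon$, then $\mathsf P(\widehat S_\varepsilon=S^*)\to1$.*

*(ii) If $\limsup(\log d)/n<C$, then, with probability tending to one, $S^*$ is the unique minimizer of $L_n$ among sets of size $r$. When $F$ is nonrandom, one may replace $L_n(S)$ here by $\widehat H_{n,k}$ computed from $X_1^S,\dots,X_n^S$, for any $k=k_n\to\infty$ with $k/n\to0$.*

*(iii) If $\liminf(\log d)/n>C$, then for every rule the probability of selecting $S^*$, averaged over the positions, tends to zero. This holds even if the rule is given $r$, $g$, the law of $F$, and $F_1,\dots,F_n$.*

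The threshold is therefore $n=(\log d)/C$, and not knowing the model does not move it. Statement (iii) is a converse of a known type [1], [27], included to show sharpness.

Consistency of the estimate is not enough for Theorem 2. For a scalar factor, let $\rho_i$ be the distance from $X_i$ to its $k$-th nearest neighbor. Let $\rho_i'$ be the distance to its $k$-th nearest neighbor with label $Y_i$, and put $\nu_i:=\sharp\{j\ne i:|X_j-X_i|\le\rho_i'\}$. Consider
$$H_n^{\rm KL}:=\frac1n\sum_{i=1}^n\log\frac{\rho_i'}{\rho_i},\qquad H_n^{\rm R}:=\frac1n\sum_{i=1}^n\big(\psi(\nu_i)-\psi(k)\big),\tag{7}$$
where $\psi$ is the digamma function. Both are set to zero if some $\rho_i'$ is undefined. The first is the difference of the Kozachenko–Leonenko estimates of $H(X,Y)$ and $H(X)$. The second is the conditional entropy part of Ross's mixed-pair version [26] of the Kraskov–Stögbauer–Grassberger estimate.

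**Theorem 3.** *There is an absolute constant $C_0>0$ with the following property. Let the factors be independent and uniform on $[0,1]$, with $r=1$ and $M=\{-1,1\}$. Suppose that $\mathsf P(Y=1)=1/2$, $1/4\le g\le3/4$ and $0<C\le C_0$. Let $k/\log n\to\infty$ and $k/n\to0$. If*
$$\liminf\frac{\log d}n\ge\frac35\,C,$$
*then, for either estimate in (7), the probability that the relevant factor has the smallest estimate tends to zero.*

The assumptions hold for $g(1|x)=1/(1+e^{-w(x-1/2)})$ with small $w\ne0$, and for the values $k\propto n^\alpha$, $0<\alpha<1$, used in [9]. If $(\log d)/n$ tends to a limit in $[3C/5,C)$, then $\widehat H_{n,k}$ finds the relevant factor, while both competitors with the same $k$ miss it. They use a different radius for each label, so the class probabilities they implicitly assign can sum to more than one.

Next we describe the large deviations of a single estimate. For $P\in\mathcal P$ and $B\subset\mathbb R$, put
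$$J(B):=\inf\{D(Q\|P):H(Q)\in B\}.$$

**Theorem 4.** *Let the observations have any law $P\in\mathcal P$. Then $\widetilde H_n\to H(P)$ almost surely, and for every $h\in\mathbb R$,*
$$\mathsf P(\widetilde H_n\le h)\le e^{-nJ((-\infty,h])},\qquad n\ge2,\tag{8}$$
$$\limsup_{n\to\infty}\frac1n\log\mathsf P(\widetilde H_n\ge h)\le-J([h,\infty)).\tag{9}$$
*These exponents cannot be improved. Let $T_n$ be any estimate converging in probability to $H(Q)$ under each $Q\in\mathcal P$, and let $B$ be an open half-line with $J(B)<\infty$. Then*
$$\liminf_{n\to\infty}\frac1n\log\mathsf P(T_n\in B)\ge-J(B)=-J(\overline B).\tag{10}$$

The inequality in (10) is Bahadur's bound [4]. So $\widetilde H_n$ is Bahadur efficient at every law of the mixed-pair model.

For factors with completely arbitrary dependence there is a bound in the style of Barron and Cover [6]. Put
$$\Delta(S):=\sum_{y\in M}\mathsf E\,\mathrm{Var}\big(\sqrt{f(y|X)}\,\big|\,X^S\big).$$
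This quantity vanishes exactly when $H(Y|X^S)=H(Y|X)$. Let $\widetilde H_n(S)$ be computed from $X_1^S,\dots,X_n^S$, and let $\check S$ minimize $\widetilde H_n(S)+2\sharp S(\log d)/n$.

**Corollary 2.** *For every law of $(X,Y)$ on $\mathbb R^d\times M$,*
$$\mathsf E\Delta(\check S)\le\min_S\Big\{\mathsf E\widetilde H_n(S)-H(Y|X)+\frac{2\sharp S\log d}n\Big\}+\frac2n.$$

**Remark 1.** The results on selection concern the number of observations. The rules search over all candidate sets, and we make no claim about computational efficiency. We also leave open whether disjoint cells are exactly extremal in Theorem 1 for each finite $k$.

## 3. Auxiliary results

Write $(\beta)_j:=\beta(\beta+1)\cdots(\beta+j-1)$. The first lemma is an analogue of Brégman's inequality for labelings.

**Lemma 1.** *For any $k$-neighborhood system put $K:=k+1$ and $\kappa_i:=\xi_i(\mathbf y)+1$. Then, for each $\beta>0$,*
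$$\sum_{\mathbf y\in M^n}\prod_{i=1}^n\big[(\beta)_{\kappa_i}\big]^{1/\kappa_i}\le\big[(m\beta)_K\big]^{n/K}.$$
*Equality holds if the sets $N_i\cup\{i\}$ are the blocks of a partition.*

The second lemma is the usual way to pass from a Kraft inequality to a probability bound.

**Lemma 2.** *Let $Y_1,\dots,Y_n$ be conditionally independent given a $\sigma$-algebra $\mathcal G$, with conditional laws $p_1,\dots,p_n$. Let $L(\mathbf y)$ be $\mathcal G$-measurable variables with $\sum_{\mathbf y}e^{-nL(\mathbf y)}\le c$. Put $H_n^\circ:=-n^{-1}\sum_i\log p_i(Y_i)$. Then*
$$\mathsf E\exp\{n(H_n^\circ-L(Y_1,\dots,Y_n))\}\le c.$$

Call a sample in $\mathbb R^q\times M$ *tie-free* if, for each $i$, the distances $\|x_i-x_j\|$, $j=1,\dots,n$, are distinct.

**Lemma 3.** *Let $Q$ be a law on $\mathbb R^q\times M$ whose first marginal gives zero mass to every sphere, and hence to every point.*

*(a) If the empirical laws of a sequence of tie-free samples of sizes $n\to\infty$ converge weakly to $Q$, then $\limsup\widetilde H_n\le H(Q)$.*

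*(b) For i.i.d. observations with law $Q$, if $k\to\infty$ and $k/n\to0$, then $(\widehat H_{n,k}-H(Q))^+\to0$ in probability.*

Statement (a) is deterministic. This is what makes it usable for large deviations.

**Lemma 4.** *Let $X$ be uniform on $[0,1]$ and $M=\{-1,1\}$. Let the conditional law $f_n(y|x)\in[1/4,3/4]$ depend on $n$ in any way. Suppose that $k/\log n\to\infty$ and $k/n\to0$. For large $n$, define $\tau=\tau_n(x,y)$ by*
$$n\int_{[x-\tau,x+\tau]\cap[0,1]}f_n(y|u)\,du=k.\tag{11}$$
*Then either estimate $T_n$ in (7) satisfies $T_n-\mathsf E\log(2n\tau_n(X,Y)/k)\to0$ in probability.*

## 4. Proof of Theorem 1

Put $K=k+1$. Call $\beta$ *admissible* if $(\beta)_j\ge(j/e)^j$ for $j=1,\dots,K$. For such $\beta$ we have $\kappa_i\le e[(\beta)_{\kappa_i}]^{1/\kappa_i}$. Since $e^{-n\widehat H_{n,k}(\mathbf y)}=\prod_i(\kappa_i/k)$, Lemma 1 gives
$$\frac1n\log\sum_{\mathbf y}e^{-n\widehat H_{n,k}(\mathbf y)}\le\log\Big(1+\frac1k\Big)+\frac1K\log\big[(m\beta)_K(e/K)^K\big].\tag{12}$$

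Step 1. By strict concavity, $\log(i-1/2)>\int_{i-1}^i\log x\,dx$. Summing over $i\le j$ yields
$$(1/2)_j>(j/e)^j,\qquad j\ge1.\tag{13}$$
So $\beta=1/2$ is admissible. Next,
$$(m/2)_K=K!\prod_{j=1}^K\Big(1+\frac{m/2-1}j\Big)\le K!\,(eK)^{m/2-1},\qquad K!\le e\sqrt K\,(K/e)^K.$$
Hence the last logarithm in (12) is at most $(m+(m-1)\log K)/2$. Together with $\log(1+1/k)\le1/k$, this proves (1).

Step 2. To obtain the exact constant we lower $\beta$ slightly, as Watanabe and Roos [29] do for a single multinomial sample. Stirling's formula gives, uniformly for $\gamma$ in compact subsets of $(0,\infty)$,
$$\log\big[(\gamma)_j(e/j)^j\big]=\log\frac{\sqrt{2\pi}}{\Gamma(\gamma)}+\Big(\gamma-\frac12\Big)\log j+O(1/j).\tag{14}$$
Fix $\theta\in(0,1)$ and take
$$\beta=\frac12-\frac{\theta\log2}{2\log K}.$$
For $\gamma=\beta$ and $j\le K$, the right side of (14) is at least $\frac{1-\theta}2\log2-o(1)-O(1/j)$ as $K\to\infty$. It is therefore positive for $j\ge j_0(\theta)$ and large $K$. For $j<j_0(\theta)$ and large $K$, positivity follows from (13) by continuity. Thus $\beta$ is admissible for large $K$.

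With $\gamma=m\beta$ and $j=K$, formula (14) shows that the last logarithm in (12) equals
$$\log\frac{\sqrt{2\pi}}{\Gamma(m/2)}+\frac{m-1}2\log K-\frac{m\theta}2\log2+o(1).$$
Multiply (12) by $k$, let $k\to\infty$ and then $\theta\uparrow1$. This gives the upper bound in (2).

Step 3. Take $n=K$, so that each $N_i$ consists of all the other indices. Let $n_y$ be the number of coordinates of $\mathbf y$ equal to $y$. Then
$$\sum_{\mathbf y}e^{-n\widehat H_{n,k}(\mathbf y)}=\Big(\frac Kk\Big)^K\sum_{\mathbf y\in M^K}\prod_{y\in M}\Big(\frac{n_y}K\Big)^{n_y}.$$
The sum on the right is the multinomial Shtarkov sum. It is asymptotic to $(K/2)^{(m-1)/2}\sqrt\pi/\Gamma(m/2)$, see [30]. This gives the lower bound in (2). $\square$

## 5. Proof of Theorem 2

The set $A$ meets $S^*$ with probability at most $r/\sqrt d$. In Steps 1–3 we therefore fix $A$ disjoint from $S^*$. Write $W:=(X^{s_1},\dots,X^{s_r})$.

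Step 1. We show that
$$L_n(S^*)\le H_{S^*}+o_{\mathsf P}(1).\tag{15}$$
Fix $l$, and let $Q_l$ be the law of $\big((W,F(t_1),\dots,F(t_l)),Y\big)$. Given $F$, the coordinates of $W$ are independent and have no atoms. A line meets a sphere in at most two points, so by Fubini's theorem the first marginal of $Q_l$ vanishes on spheres. The same holds with $\widehat F$ in place of $F$, since $W$ and $\widehat F$ are independent given $F$. Hence the sample defining $\widetilde H_n(S^*,l)$ is almost surely tie-free.

We have $\mathsf E|\widehat F_i(t_j)-F_i(t_j)|^2\le1/\sharp A\to0$. So the empirical law of this sample converges weakly to $Q_l$ in probability. Applying Lemma 3(a) along almost surely convergent subsequences, we get $L_n(S^*)\le H(Q_l)+o_{\mathsf P}(1)$. The values $F(t_j)$ determine $F$, so $H(Q_l)\to H_{S^*}$ by martingale convergence. This proves (15).

Step 2. We bound all $L_n(S)$ from below at once. For $U\subset S^*$, let $g_U(y|X^U,F)$ be the conditional law of $Y$ given $(X^U,F)$, and put
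$$H_n^U:=-\frac1n\sum_{i=1}^n\log g_U(Y_i|X_i^U,F_i).$$
Let $\mathcal G_U$ be generated by all $F_i$ and all $X_i^j$ with $j\notin S^*\setminus U$. Given $\mathcal G_U$, the labels are independent with laws $g_U(\cdot|X_i^U,F_i)$.

If $S\cap S^*=U$, every neighborhood system entering $L_n(S)$ is $\mathcal G_U$-measurable. By (3), the sum of $e^{-nL_n(S)}$ over all labelings is at most $n$. Lemma 2 gives
$$\mathsf E\sum_Sd^{-\sharp(S\setminus S^*)}\exp\{n(H_n^{S\cap S^*}-L_n(S))\}\le n\,2^r(1+1/d)^d\le2^ren.$$
By Markov's inequality, with probability at least $1-2^re/n$,
$$L_n(S)\ge H_n^{S\cap S^*}-\frac{\sharp(S\setminus S^*)\log d+2\log n}n\quad\text{for all }S.\tag{16}$$
The vectors used here have dimension up to $d+n$, so it is essential that (3) does not involve the dimension.

Step 3. By the law of large numbers, $H_n^U\to H_U$ in probability for each of the $2^r$ sets $U$. Combining (5), (15) and (16), we obtain, uniformly in $S$,
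$$L_n(S)-L_n(S^*)\ge C\,\sharp(S^*\setminus S)-\frac{\log d}n\,\sharp(S\setminus S^*)-o_{\mathsf P}(1).\tag{17}$$
Consequently the criterion (6) at $S$ exceeds its value at $S^*$ by at least
$$\Big(C-\varepsilon-\frac{\log d}n\Big)\sharp(S^*\setminus S)+\varepsilon\,\sharp(S\setminus S^*)-o_{\mathsf P}(1).$$
Under the assumption of (i), with probability tending to one this is positive for all $S\ne S^*$.

If $\sharp S=r$, the two cardinalities in (17) coincide, and the first claim of (ii) follows. If $F$ is nonrandom, repeat the argument with $\widehat H_{n,k}+b_k$ in place of $L_n$. Then (15) follows from Lemma 3(b), and (16) follows from (1). The constant $b_k$ does not affect the minimizer.

Step 4. We prove (iii). Let the minimum in (5) be attained by omitting $u\ge1$ arguments of $g$. Fix the positions $U$ of the remaining arguments. There are at least $(d-r)^u$ ways $s'$ to place the omitted ones. Let $\mathsf P_{s'}$ be the corresponding law of the data, with $F_1,\dots,F_n$ included, and let $S(s')$ be the relevant set. Let $\mathsf Q$ be the law with the same factors and with labels drawn from $g_U$.

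Under $\mathsf P_{s'}$, the log-likelihood ratio with respect to $\mathsf Q$ is a sum of $n$ i.i.d. variables with mean $uC$. Their common law does not depend on $n$ or on the positions. So, for every $\delta>0$ and every rule $\widehat S$,
$$\mathsf P_{s'}(\widehat S=S(s'))\le o(1)+e^{nu(C+\delta)}\,\mathsf Q(\widehat S=S(s')).$$
Each set arises from at most $u!$ placements. The average over $s'$ is therefore at most $o(1)+u!\,e^{nu(C+\delta)}(d-r)^{-u}$. For small $\delta$ this tends to zero, uniformly in $U$. $\square$

## 6. Proof of Theorem 3

Let $T_n$ be either estimate in (7). Here $C=\log2-H(Y|X^{s_1})$.

Step 1. Consider the relevant factor. For $x\in(0,1)$ and large $n$, the number $k/(2n\tau_n(x,y))$ is the average of $g(y|\cdot)$ over an interval centered at $x$ whose length tends to zero. Lebesgue's differentiation theorem, bounded convergence and Lemma 4 give
$$T_n\to\log2-C\quad\text{in probability}.\tag{18}$$

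Step 2. We construct a pattern whose information $T_n$ overstates. For $0<a\le1/2$, let $Q_n$ be the law under which $X$ is uniform and
$$f_n(y|x)=\frac{1+ya\cos\omega x}2,\qquad\omega:=2\pi\Big\lfloor\frac n{4k}\Big\rfloor.$$
The two labels are equally likely under $Q_n$, and $\omega k/n\to\pi/2$.

Put $z=ya\cos\omega x$. For $x$ at distance more than $4k/n$ from the ends of $[0,1]$, equation (11) reads
$$\omega\tau+z\sin\omega\tau=\omega k/n.$$
For $|z|\le1/2$, let $\varphi(z)$ be the unique root of $\varphi=z\cos\varphi$. Then $\varphi(z)=z+O(|z|^3)$. The function $v\mapsto v+z\sin v$ has derivative at least $1/2$ and takes the value $\pi/2$ at $v=\pi/2-\varphi(z)$. Hence, uniformly over these $x$,
$$\frac{n\tau}k=1-\frac2\pi\varphi(z)+o(1).$$
By Lemma 4, $T_n\to\log2-\Phi(a)$ in probability under $Q_n$, where
$$\Phi(a):=-\frac1{2\pi}\int_0^{2\pi}(1+a\cos\theta)\log\Big(1-\frac2\pi\varphi(a\cos\theta)\Big)d\theta.$$

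Let $P_0$ be the law under which $X$ is uniform and independent of an equiprobable label. Then
$$D(Q_n\|P_0)=\Lambda(a):=\frac1{2\pi}\int_0^{2\pi}(1+a\cos\theta)\log(1+a\cos\theta)\,d\theta.$$
We have the expansions
$$-(1+z)\log\Big(1-\frac2\pi\varphi(z)\Big)=\frac2\pi z+\Big(\frac2\pi+\frac2{\pi^2}\Big)z^2+O(|z|^3)$$
and $(1+z)\log(1+z)=z+z^2/2+O(|z|^3)$. They yield
$$\Phi(a)=\Big(\frac1\pi+\frac1{\pi^2}\Big)a^2+O(a^3),\qquad\Lambda(a)=\frac{a^2}4+O(a^3).$$
Thus $\Lambda(a)/\Phi(a)\to\pi^2/(4\pi+4)=0.5957\ldots$ as $a\to0$.

Choose $a_0\le1/2$ such that $0<\Lambda(a)<0.598\,\Phi(a)$ on $(0,a_0]$, and put $C_0:=\Phi(a_0)/1.001$. Given $0<C\le C_0$, use continuity to choose $a\le a_0$ with $\Phi(a)=1.001\,C$. Then, for some $\delta>0$,
$$\Phi(a)-\delta>C,\qquad\Lambda(a)+\delta<3C/5.\tag{19}$$

Step 3. We show that some irrelevant factor imitates this pattern. For a sample of one factor together with the labels, define the event
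$$E_n:=\Big\{T_n\le\log2-\Phi(a)+\delta,\ \ \sum_{i=1}^n\log(1+Y_ia\cos\omega X_i)\le n(\Lambda(a)+\delta)\Big\}.$$
Step 2 and Chebyshev's inequality give $Q_n^{\otimes n}(E_n)\to1$. The label vector $\mathbf Y$ has the same law under $Q_n$, under $P_0$, and in the true model. So, with probability tending to one, $Q_n^{\otimes n}(E_n|\mathbf Y)\ge1/2$. The sum in the definition of $E_n$ is the conditional log-likelihood ratio given $\mathbf Y$. For such label vectors we therefore have
$$P_0^{\otimes n}(E_n|\mathbf Y)\ge\tfrac12e^{-n(\Lambda(a)+\delta)}.$$

Given $\mathbf Y$, the samples of the $d-1$ irrelevant factors are independent, each with law $P_0^{\otimes n}(\cdot|\mathbf Y)$. The conditional probability that $E_n$ occurs for none of them is at most
$$\exp\big\{-\tfrac12(d-1)e^{-n(\Lambda(a)+\delta)}\big\},$$
which tends to zero by (19). By (18) and (19), with probability tending to one, a factor for which $E_n$ occurs has a strictly smaller estimate than the relevant factor. $\square$

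## 7. Proof of Theorem 4

In this section $H_n^\circ:=-n^{-1}\sum_i\log f(Y_i|X_i)$.

Almost surely the samples are tie-free and their empirical laws converge weakly to $P$. So $\limsup\widetilde H_n\le H(P)$ by Lemma 3(a). By (3) and Lemma 2,
$$\mathsf P\big(\widetilde H_n<H_n^\circ-2(\log n)/n\big)\le n^{-2}.$$
The Borel–Cantelli lemma and the strong law now give almost sure convergence.

Step 1. We prove (8). It is trivial unless $0\le h<H(P)$. For $\lambda\in[0,1]$ put $\alpha=1/(1-\lambda)\in[1,\infty]$. Let $R_\lambda(x)$ be the $\ell^\alpha$ norm of the vector $f(\cdot|x)$, and set $G(\lambda):=-\log\mathsf ER_\lambda(X)$. Hölder's inequality and (3) give
$$\mathsf E\big(e^{-n\lambda\widetilde H_n}\,\big|\,X_1,\dots,X_n\big)=\sum_{\mathbf y}e^{-n\lambda\widetilde H_n(\mathbf y)}\prod_if(y_i|X_i)\le\prod_iR_\lambda(X_i).$$
Therefore
$$\mathsf P(\widetilde H_n\le h)\le\exp\{-n(G(\lambda)-\lambda h)\}.\tag{20}$$

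Let $Q$ have first marginal $e^{G(\lambda)}R_\lambda(x)P_X(dx)$. For $\lambda<1$, give it the conditional law $q(y|x)=(f(y|x)/R_\lambda(x))^\alpha$. For $\lambda=1$, allow any conditional law $q(\cdot|x)$ supported on the maximizers of $f(\cdot|x)$. In both cases $\log f=(1-\lambda)\log q+\log R_\lambda$ holds $Q$-almost surely. Hence
$$D(Q\|P)=G(\lambda)-\lambda H(Q).\tag{21}$$

As $\lambda$ goes from $0$ to $1$, the law $Q$ moves from $P$ to the law whose conditional distribution is uniform on the maximizers. Keeping $\lambda=1$, deform this conditional distribution linearly into the point mass at the first maximizer, for a fixed ordering of $M$. By bounded convergence, $H(Q)$ varies continuously from $H(P)$ to $0$ along this path. Choose a point where $H(Q)=h$. Then (20) and (21) give (8).

Step 2. We prove (9). Let $\mathcal F_N$ be the weak closure of the set of empirical laws of tie-free samples with size $n\ge N$ and $\widetilde H_n\ge h$. Sanov's theorem [12, Theorem 6.2.10] bounds the left side of (9) by $-\inf_{\mathcal F_N}D(\cdot\|P)$, for every $N$. It also states that the level sets of $D(\cdot\|P)$ are weakly compact.

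Let $c$ be the supremum of these infima over $N$. We may assume $c<\infty$. The sets $\mathcal F_N\cap\{D(\cdot\|P)\le c\}$ are nonempty, compact and decreasing, so they have a common element $Q$. Since $Q\ll P$, its first marginal vanishes on spheres. Moreover, $Q$ is a weak limit of empirical laws of tie-free samples with $n\to\infty$ and $\widetilde H_n\ge h$. Lemma 3(a) gives $H(Q)\ge h$. Thus $c\ge J([h,\infty))$.

Step 3. Let $H(Q)\in B$ and $D:=D(Q\|P)<\infty$. Then $Q\in\mathcal P$. Under $Q$, with probability tending to one, $T_n\in B$ and the log-likelihood ratio is at most $n(D+\delta)$. Hence $\mathsf P(T_n\in B)\ge(1-o(1))e^{-n(D+\delta)}$ for each $\delta>0$. This proves the inequality in (10).

It remains to show that $J(B)\le D(Q\|P)$ whenever $H(Q)$ is the endpoint $h$ of $B$ and $D(Q\|P)<\infty$. If $B=(h,\infty)$, take $Q_0$ of finite divergence with $H(Q_0)>h$. Since $H$ is concave and $D(\cdot\|P)$ is convex, the mixtures $(1-\delta)Q+\delta Q_0$ with $\delta\downarrow0$ give the claim.

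If $B=(-\infty,h)$, then $h>0$. The first marginal of $Q$ has no atoms. So there is a set of arbitrarily small mass $\delta>0$ on which $Q(\cdot|x)$ has positive entropy. On this set replace $Q(\cdot|x)$ by the point mass at the first maximizer of $f(\cdot|x)$. This strictly decreases $H$ and increases the divergence by at most $\delta\log m$. $\square$

*Proof of Corollary 1.* By (1) and Lemma 2,
$$\mathsf P(H_n^\circ\ge\widehat H_{n,k}+b_k+t/n)\le e^{-t}.$$
Under independence $H_n^\circ\ge\widehat H(Y)$, which gives the second claim.

In general, $V:=-\log f(Y|X)$ is nonnegative and $\mathsf Ee^V\le m$. The function $\log^2(ex)$ is increasing and concave on $[1,\infty)$, so $\mathsf EV^2\le\log^2(em)$. The bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\mathsf Ee^{-\lambda(V-\mathsf EV)}\le e^{\lambda^2\mathsf EV^2/2}$ for $\lambda\ge0$. Chernoff's method then yields
$$\mathsf P\big(H(Y|X)>H_n^\circ+\log(em)\sqrt{2t/n}\big)\le e^{-t}.$$
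The two probability bounds imply the first claim. $\square$

*Proof of Corollary 2.* Put $\phi_y(X^S):=\mathsf E(\sqrt{f(y|X)}\,|X^S)$, so that $\mathsf E\sum_y\phi_y^2=1-\Delta(S)$. Condition first on all $X_i$ and then on all $X_i^S$. The Cauchy–Schwarz inequality and (3) give
$$\mathsf Ee^{n(H_n^\circ-\widetilde H_n(S))/2}=\mathsf E\sum_{\mathbf y}e^{-n\widetilde H_n(S)(\mathbf y)/2}\prod_i\phi_{y_i}(X_i^S)\le\Big(\mathsf E\Big(\sum_y\phi_y^2\Big)^{1/2}\Big)^n\le e^{-n\Delta(S)/2}.$$
Since $\sum_Sd^{-\sharp S}\le e$, it follows that
$$\mathsf E\exp\Big\{\frac n2\big(\Delta(\check S)+H_n^\circ-\widetilde H_n(\check S)\big)-\sharp\check S\log d\Big\}\le e.$$
Now apply Jensen's inequality, the identity $\mathsf EH_n^\circ=H(Y|X)$, and the definition of $\check S$. $\square$

## Appendix

*Proof of Lemma 1.* Let $\sigma$ be a linear order on $\{1,\dots,n\}$. Let $j_i$ be the number of elements of $N_i$ preceding $i$, and let $c_i$ be the number of those with label $y_i$. Put
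$$q_\sigma(\mathbf y):=\prod_{i=1}^n\frac{c_i+\beta}{j_i+m\beta}.$$
The $i$-th factor depends only on $y_i$ and on earlier labels, and its sum over $y_i\in M$ is one. So $q_\sigma$ is a probability distribution on $M^n$.

Now fix $\mathbf y$ and take $\sigma$ uniformly at random. The position of $i$ within any set containing it is uniform. Thus $j_i$ is uniform on $\{0,\dots,K-1\}$, and $c_i$ is uniform on $\{0,\dots,\kappa_i-1\}$. By Jensen's inequality,
$$\prod_{i=1}^n\frac{[(\beta)_{\kappa_i}]^{1/\kappa_i}}{[(m\beta)_K]^{1/K}}=\exp\{\mathsf E_\sigma\log q_\sigma(\mathbf y)\}\le\mathsf E_\sigma q_\sigma(\mathbf y).$$
Summing over $\mathbf y$ proves the inequality. For a partition, $q_\sigma$ does not depend on $\sigma$, so equality holds. $\square$

*Proof of Lemma 2.* The conditional expectation given $\mathcal G$ equals the sum of $e^{-nL(\mathbf y)}$ over those $\mathbf y$ for which $\prod_ip_i(y_i)>0$. $\square$

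*Proof of Lemma 3.* Put $u_i:=(\xi_i+1)/(k+1)$. In a tie-free sample, the closed ball centered at $x_i$ and reaching its $k$-th neighbor contains exactly $k+1$ sample points. A fraction $u_i$ of them have label $y_i$.

We use Besicovitch's covering theorem [23, Theorem 2.7]. Every finite family of closed balls in $\mathbb R^q$ has a subfamily that covers all the centers and covers no point more than $c_q$ times, where $c_q$ depends only on $q$. Fix $y$ and $v>0$, and apply this to the balls with $y_i=y$ and $u_i\le v$. Counted with multiplicity, the selected balls contain at most $c_qn$ sample points, and at most a fraction $v$ of these have label $y$. Summing over $y$, we get $\sharp\{i:u_i\le v\}\le c_qmvn$.

For $\theta\in(0,1)$ and $u>0$ we have $-\log u=-\log\max(u,\theta)+\int_0^\theta\mathbb I\{u\le v\}\,dv/v$. Therefore
$$\widehat H_{n,k}\le-\frac1n\sum_{i=1}^n\log u_i\le-\frac1n\sum_{i=1}^n\log\max(u_i,\theta)+c_qm\theta.\tag{22}$$
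Let $\mu$ be the first marginal of $Q$, and let $f$ be its conditional law.

(a) Fix $\delta\in(0,1)$ and take $k=\lfloor\delta n\rfloor$. The $\mu$-mass of a ball centered at $x$ grows continuously from $0$ to $1$ with the radius. Let $B_\delta(x)$ be the smallest such closed ball of mass $\delta$, and put
$$f_\delta(y|x):=Q(B_\delta(x)\times\{y\})/\delta.$$

Suppose that sample points $(x_{i_n},y_{i_n})$ converge to $(x,y)$, and let $0<\delta'<\delta''<\delta$. For large $n$, some ball centered at $x_{i_n}$ contains $B_{\delta'}(x)$ and lies in $B_{\delta''}(x)$. The latter ball contains $(\delta''+o(1))n\le k$ sample points. Hence the $k$-th neighbor ball of $x_{i_n}$ contains $B_{\delta'}(x)$. Weak convergence gives $\liminf u_{i_n}\ge Q(B_{\delta'}(x)\times\{y\})/\delta$. Letting $\delta'\uparrow\delta$, we get
$$\liminf u_{i_n}\ge f_\delta(y|x).$$

By Skorokhod's representation theorem, we can choose uniformly distributed indices $i_n$ such that $(x_{i_n},y_{i_n})$ converges almost surely to a pair with law $Q$. Since $b_k\to0$, inequality (22) and Fatou's lemma for bounded functions yield
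$$\limsup\widetilde H_n\le-\int\log\max(f_\delta(y|x),\theta)\,dQ+c_qm\theta.$$
As $\delta\to0$, the balls $B_\delta(x)$ shrink to $x$ for every $x$ in the support of $\mu$. The differentiation theorem for Radon measures [23, Corollary 2.14] gives $f_\delta\to f$ almost surely under $Q$. Let $\delta\to0$ and then $\theta\to0$.

(b) Stone's theorem [15, Theorem 6.1] states that the $k$-nearest neighbor regression estimate of a square integrable response is $L^2$-consistent if $k\to\infty$, $k/n\to0$ and ties have probability zero. Apply it to the indicators of the labels. It gives $\mathsf E|u_1-f(Y_1|X_1)|\to0$. The function $\log\max(\cdot,\theta)$ is bounded and Lipschitz on $[0,1]$. So the first term on the right of (22) converges in probability to $-\mathsf E\log\max(f(Y|X),\theta)\le H(Q)$. Let $\theta\to0$. $\square$

*Proof of Lemma 4.* Let $v_x(t)$ be the length of $[x-t,x+t]\cap[0,1]$, and let $v_{x,y}(t)$ be the integral of $f_n(y|\cdot)$ over this set. Both functions vanish at zero. On $[0,1/2]$ their slopes lie in $[1,2]$ and $[1/4,3/2]$, respectively. Hence $2/3\le n\tau_n/k\le4$. Also, a relative change $\delta$ of a small radius changes either function by a relative amount between $\delta/6$ and $6\delta$.

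Fix a small $\delta>0$ and condition on $(X_i,Y_i)$. Write $\tau_i=\tau_n(X_i,Y_i)$, and define $\tau_i^0$ by $nv_{X_i}(\tau_i^0)=k$. Count the other observations within distances $(1\pm\delta)\tau_i$ and $(1\pm\delta)\tau_i^0$ of $X_i$, both in total and with label $Y_i$. These counts are binomial with means of order $k$. By Chernoff's bound, each has relative deviation above $\delta/12$ with probability at most $2e^{-c\delta^2k}=o(1/n)$, where $c>0$ is absolute. A union bound shows that, in probability and uniformly in $i$,
$$\frac{\rho_i'}{\tau_i}\to1,\qquad\frac{\rho_i}{\tau_i^0}\to1,\qquad\frac{\nu_i}{nv_{X_i}(\tau_i)}\to1.$$

Recall that $\psi(j)=\log j+O(1/j)$. With probability tending to one, all summands in (7) are therefore bounded by an absolute constant. If $X_i$ is farther than $5k/n$ from the ends of $[0,1]$, then $\tau_i^0=k/(2n)$ and $v_{X_i}(\tau_i)=2\tau_i$. In that case both summands equal $\log(2n\tau_i/k)+o_{\mathsf P}(1)$, uniformly in $i$. The remaining indices form a vanishing fraction of the sample. Chebyshev's inequality for the bounded i.i.d. variables $\log(2n\tau_i/k)$ completes the proof. $\square$

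## References

[1] C. Aksoylar, G. Atia, V. Saligrama. Sparse signal processing with linear and nonlinear observations: a unified Shannon-theoretic approach. *IEEE Trans. Inform. Theory* 63 (2017).

[2] N. Alon, J. Spencer. *The Probabilistic Method*, 4th ed. Wiley, 2016.

[3] M. Azadkia, S. Chatterjee. A simple measure of conditional dependence. *Ann. Statist.* 49 (2021).

[4] R. R. Bahadur. *Some Limit Theorems in Statistics*. SIAM, 1971.

[5] A. R. Barron. Uniformly powerful goodness of fit tests. *Ann. Statist.* 17 (1989).

[6] A. R. Barron, T. M. Cover. Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37 (1991).

[7] A. Beknazaryan, X. Dang, H. Sang. On mutual information estimation for mixed-pair random variables. arXiv:1812.10741.

[8] T. B. Berrett, R. J. Samworth, M. Yuan. Efficient multivariate entropy estimation via $k$-nearest neighbour distances. *Ann. Statist.* 47 (2019).

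[9] A. Bulinski, A. Kozhevin. Statistical estimation of conditional Shannon entropy. *ESAIM Probab. Stat.* 23 (2019); arXiv:1804.08741.

[10] A. Celisse, T. Mary-Huard. Theoretical analysis of cross-validation for estimating the risk of the $k$-nearest neighbor classifier. *J. Mach. Learn. Res.* 19 (2018).

[11] L. Comminges, A. S. Dalalyan. Tight conditions for consistency of variable selection in the context of high dimensionality. *Ann. Statist.* 40 (2012).

[12] A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[13] W. Gao, S. Kannan, S. Oh, P. Viswanath. Estimating mutual information for discrete-continuous mixtures. arXiv:1709.06212.

[14] V. D. Goppa. Nonprobabilistic mutual information without memory. *Probl. Control Inform. Theory* 4 (1975).

[15] L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

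[16] Y. Han, J. Jiao, T. Weissman, Y. Wu. Optimal rates of entropy estimation over Lipschitz balls. *Ann. Statist.* 48 (2020).

[17] L. F. Kozachenko, N. N. Leonenko. Sample estimate of the entropy of a random vector. *Probl. Inf. Transm.* 23 (1987).

[18] A. Kozhevin. Feature selection based on statistical estimation of mutual information. *Sib. Electron. Math. Rep.* 18 (2021).

[19] A. Kraskov, H. Stögbauer, P. Grassberger. Estimating mutual information. *Phys. Rev. E* 69 (2004), 066138.

[20] R. E. Krichevsky, V. K. Trofimov. The performance of universal encoding. *IEEE Trans. Inform. Theory* 27 (1981).

[21] M. B. Malyutov. The separating property of random matrices. *Math. Notes* 23 (1978).

[22] M. B. Malyutov, H. Sadaka. Maximization of ESI. Jaynes principle in testing significant inputs of linear model. *Random Oper. Stoch. Equ.* 6 (1998).

[23] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

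[24] K. R. Moon, K. Sricharan, A. O. Hero. Ensemble estimation of generalized mutual information with applications to genomics. arXiv:1701.08083.

[25] J. Radhakrishnan. An entropy proof of Bregman's theorem. *J. Combin. Theory Ser. A* 77 (1997).

[26] B. C. Ross. Mutual information between discrete and continuous data sets. *PLoS ONE* 9 (2014), e87357.

[27] J. Scarlett, V. Cevher. Limits on support recovery with probabilistic models: an information-theoretic framework. *IEEE Trans. Inform. Theory* 63 (2017).

[28] G. Tusnády. On asymptotically optimal tests. *Ann. Statist.* 5 (1977).

[29] K. Watanabe, T. Roos. Achievability of asymptotic minimax regret by horizon-dependent and horizon-independent strategies. *J. Mach. Learn. Res.* 16 (2015).

[30] Q. Xie, A. R. Barron. Asymptotic minimax regret for data compression, gambling, and prediction. *IEEE Trans. Inform. Theory* 46 (2000).
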